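# How Many Projections Does It Take to Hash the Exponential Kernel?

Claude

*Autonomous unpublished manuscript*

## Abstract

Gorodissky and Wagner gave a hashing scheme on $[-1,1]^d$ whose collision probability is exactly $\exp(-\|x-y\|_2/\sigma)$. It projects its input onto $2d/\sigma$ random directions on average. We determine how far the number of projections can be reduced. On a Euclidean ball of radius $\Delta\sigma$ with $1\le\Delta\le d$, the optimal worst-case number for an exact scheme is $\Theta(d^{1/3}\Delta^{2/3})$. We also give the tight bound for every additive error $\varepsilon\le1/4$. These lower bounds allow arbitrary processing of the projections, and they extend to $p$-exponential kernels on $\ell_p$ balls for $1\le p\le2$.

On the hypercube with constant $\sigma$, our exact Euclidean scheme uses $O(d^{2/3})$ projections and is evaluated in time $O(d^{5/3})$ instead of $O(d^2)$. This number is optimal up to a logarithmic factor among schemes that round each projection to $O(\log d)$ bits.

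## 1 Introduction

Several algorithms for kernel density estimation need a random hash function whose collision probability equals a given kernel [CS17, BIW19]. Gorodissky and Wagner [GW26] constructed one for the $p$-exponential kernel $\mathbf k(x,y)=\exp(-\|x-y\|_p/\sigma)$ on $[-1,1]^d$, for every $1<p\le2$. Their *mosaic LSH* takes expected time $O(d^2/\sigma)$, and they ask whether the quadratic dependence on $d$ can be improved, especially for $p=2$. Evaluating their hash consists of computing inner products, so we study how many are needed.

**Definition 1.1.** A hash function $h$ *uses $m$ projections* if $h(x)=\psi(Ax)$ for some $A\in\mathbb R^{m\times d}$ and some map $\psi$ from $\mathbb R^m$ to a countable set. A *scheme* is a jointly measurable random hash function. It has *error $\varepsilon$* on $\mathcal X\subset\mathbb R^d$ if
$$\big|\Pr[h(x)=h(y)]-\mathbf k(x,y)\big|\le\varepsilon\qquad\text{for all }x,y\in\mathcal X.$$
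It is *exact* if $\varepsilon=0$.

We place no computational restriction on $\psi$ and assume no invariance of the scheme. Throughout, $c$, $C$ and the constants in asymptotic notation are positive and absolute.

**Our results.** The main theorem is tight in the dimension, the radius and the error simultaneously.

**Theorem 1.2.** *Let $\Delta\ge1$, $\varepsilon\in[0,1/4]$ and $\Lambda=\min\{d,\ln(1/\varepsilon)\}$. Consider schemes for the $2$-exponential kernel with error $\varepsilon$ on the Euclidean ball of radius $\Delta\sigma$. The least $m$ for which some such scheme always uses at most $m$ projections is*
$$\Theta\big(\Lambda^{1/3}\min\{\Delta,\Lambda\}^{2/3}\big).$$
*The lower bound also holds for the $p$-exponential kernel on the $\ell_p$ ball of radius $\Delta\sigma$, for every $p\in[1,2]$.*

In particular, exactness requires polynomially many projections even when $\Delta=1$, where all kernel values are at least $e^{-2}$. On the hypercube, our construction answers the running-time question of [GW26] for $p=2$.

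**Theorem 1.3.** *Consider the $2$-exponential kernel on $[-1,1]^d$, and let $m=1+(d/\sigma)^{2/3}+\sqrt d/\sigma$.*

*(a) There is an exact scheme that always uses $O(m)$ projections and has evaluation time $O(dm)$. After a one-time precomputation of $O(d)+\mathrm{poly}(m)$ operations, a hash function is sampled in expected time $O(dm)$.*

*(b) For every exact scheme, the number $B$ of values that $h$ takes on $\{-1,0,1\}^d$ satisfies*
$$\mathbb E\log_2B\ \ge\ c\min\{d,(d/\sigma)^{2/3}\}-C.$$

A hash determined by $n$ projections, each rounded to $b$ bits, has $\log_2B\le nb$. Part (b) therefore bounds the expected number of rounded projections. Ours take $O(\log(2+d/\sigma))$ bits each on average.

On the ball we can handle a random number of projections without any rounding assumption.

**Theorem 1.4.** *Let $1\le\Delta\le d$ and $L=\Delta\sqrt d\ge C$. Every exact scheme for the $2$-exponential kernel on the Euclidean ball of radius $\Delta\sigma$ needs at least $cL^{2/3}/\ln L$ projections with probability at least $1/2$.*

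**Table 1.** Projections for the $2$-exponential kernel. The last two lower bounds are for the worst case.

| Setting | Earlier construction | Upper bound here | Lower bound here |
|---|---|---|---|
| Exact, $[-1,1]^d$, $\sigma=1$ | $2d$ hyperplanes on average [GW26] | $O(d^{2/3})$ | $\Omega(d^{2/3}/b)$ with $b$-bit rounding |
| Exact, ball of radius $\sigma$ | $\Theta(\sqrt d)$ mosaic hyperplanes meet the ball | $O(d^{1/3})$ | $\Omega(d^{1/3})$ |
| Error $\varepsilon\in[e^{-d},1/4]$, same ball | $\mathrm{poly}(1/\varepsilon)$, via embedding into $\ell_1$ | $O(\ln^{1/3}(1/\varepsilon))$ | $\Omega(\ln^{1/3}(1/\varepsilon))$ |

### 1.1 Background and Related Work

**Exact kernel LSH.** The notion was studied by Charikar [Cha02]. For $p=1$, Rahimi and Recht [RR07] use a grid with random widths, and Backurs, Indyk and Wagner [BIW19] give an alternative on bounded regions. Random widths correspond to Pólya's representation of a convex function as a mixture of tents; see [CCL16]. The closest work to ours is [GW26].

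**Approximate kernel LSH.** Our building block is the rounded projection of Datar et al. [DIIM04]. Charikar and Siminelakis [CS17] concatenate such hashes to approximate the exponential kernel within a constant factor on bounded regions. Another route embeds $\ell_2$ into $\ell_1$, at a cost polynomial in the inverse error; see the discussion in [GW26].

**Random tessellations.** O'Reilly and Tran [OT22] obtain the Euclidean exponential kernel from isotropic STIT tessellations. Osborne and O'Reilly [OO25] obtain a different isotropic kernel by rotating a Mondrian partition. We use the passage between a radial function and its one-dimensional profile from Matheron's turning bands method [Mat73].

**Magnitude.** The proofs of Theorems 1.3(b) and 1.4 use the quadratic form that defines the magnitude of a metric space. Meckes [Mec22, Corollary 4.1] bounds the magnitude of a Euclidean convex body from above by $\exp(CV_1^{2/3})$, where $V_1$ is its first intrinsic volume. The exponent $2/3$ thus appears in his work, although that inequality gives neither a hashing scheme nor a lower bound for one.

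### 1.2 Our Techniques

For the upper bound, we concatenate about $M$ rounded projections. We choose the distribution of their number so that the collision probability at distance $r$ is exponentially close to $e^{-r}$ on a *complex* disc of radius $\Theta(M)$. The remaining error is cancelled by an exponentially rare branch, which uses one projection with a specially chosen rounding width.

Finding that width distribution means dividing the $j$-th Taylor coefficient of the error by the $j$-th moment of a projection. If projected distances are at most $\tau$, this amplifies the error by $\exp(O(\tau^2/M^2))$. We can afford the amplification when $M\gtrsim\tau^{2/3}$. On the ball, $\tau\asymp\Delta\sqrt d$.

For the lower bound, we compare the hash of the origin with that of a Gaussian point of norm about $r$. With $m$ projections, multiplying $r$ by a constant reduces the collision probability by a factor of at most $C^m$. The probability therefore cannot follow $e^{-r}$ far beyond $r\approx m$. It is also analytic in $r$, and this forces it to follow $e^{-r}$ *outside the domain of the scheme*, up to $r\approx(\Lambda\Delta^2)^{1/3}$.

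## 2 The Slab LSH for the 2-Exponential Kernel

### 2.1 Preliminaries

In this section we rescale so that $\sigma=1$. We count real arithmetic, rounding, elementary functions, and uniform or Gaussian samples at unit cost.

**Directions.** Let $z$ be uniform on the centered sphere in $\mathbb R^d$ whose radius makes $\mathbb E|z_1|=1$. Put $\xi=|z_1|$ and $\mu_j=\mathbb E\xi^j$. Then
$$\xi\le2\sqrt d,\qquad \mathbb E e^{\xi^2/8}\le2,\qquad \mu_j^{1/j}\ge c\sqrt{\min\{j,d\}}\quad(j\ge1).\tag{1}$$
To see this, write a standard Gaussian vector as $g=\|g\|_2u$, with $u$ independent of $\|g\|_2$. The radius $1/\mathbb E|u_1|$ lies between $\sqrt d$ and $\sqrt{\pi d/2}$. The even moments of $\sqrt d\,u_1$ are at most those of $g_1$, which gives the second bound. The third follows from $\mathbb E|u_1|^j=\mathbb E|g_1|^j/\mathbb E\|g\|_2^j$, together with $\mathbb E|g_1|^j\ge(cj)^{j/2}$ and $\mathbb E\|g\|_2^j\le(d+j)^{j/2}$.

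**Slabs.** A *slab hash of width $w\in(0,\infty]$* is the map
$$x\mapsto\lfloor z^Tx/w+U\rfloor,$$
where $U$ is independent and uniform in $[0,1)$. Width $\infty$ gives the constant hash. Two points at distance $r$ collide with probability $\mathbb E(1-r\xi/w)_+$.

Let $W$ have the Gamma density $4w^2e^{-2w}$. Direct integration gives $\mathbb E(1-t/W)_+=(1+t)e^{-2t}$ for $t\ge0$. A slab hash of random width $MW$ therefore has collision probability $\phi(r/M)$, where
$$\phi(s)=\mathbb E\big[(1+s\xi)e^{-2s\xi}\big]=1-s+O(s^3).\tag{2}$$
By (1), $\phi$ is entire and is bounded on the unit disc uniformly in $d$. Concatenating $n$ independent such hashes gives collision probability $\phi(r/M)^n$.

### 2.2 Choosing the Number of Slabs

The next lemma approximates the exponential by a nonnegative combination of powers of $\phi$, leaving a prescribed small remainder. Its proof is in Appendix A.

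**Lemma 2.1.** *There are absolute constants $s_0,\beta\in(0,1)$ and $M_0$ with the following property. Let $M\ge M_0$ be an integer and let $\delta=(\beta/200)^{\beta M}$. For every real polynomial $Q$ with $|Q|\le M$ on the complex unit disc, there are $\pi_0,\dots,\pi_{2M}\ge0$ such that*
$$\Big|e^{-Ms}-\sum_n\pi_n\phi(s)^n-\delta Q(s)\Big|\le\delta e^{-\beta M}\qquad\text{for all complex }|s|\le s_0.$$

### 2.3 Correcting the Error with One Slab

Let $\alpha>0$ be a small absolute constant, fixed below. Set
$$\tau=\alpha M\sqrt{\min\{M,d\}},\qquad b_0(t)=\Big(1-\frac t{2\tau}\Big)^2,\qquad Q(s)=\mathbb E\,b_0(Ms\xi).$$
From now on, $M$ exceeds a sufficiently large absolute constant. Since $M/\tau\le1/\alpha$, Lemma 2.1 applies to $Q$. Expand the normalized error, which is entire, as
$$\delta^{-1}\Big(e^{-r}-\sum_n\pi_n\phi(r/M)^n\Big)-Q(r/M)=\sum_{j\ge0}a_jr^j.\tag{3}$$
The $a_j$ are real, and Cauchy's estimate gives $|a_j|\le e^{-\beta M}(s_0M)^{-j}$. Define the profile
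$$b(t)=b_0(t)+\sum_{j\ge0}\frac{a_j}{\mu_j}t^j.$$

**Lemma 2.2.** *There is an absolute constant $K\ge1$, independent of $\alpha$, such that for $|t|\le M\sqrt d/(2K)$,*
$$\sum_j\frac{|a_j|}{\mu_j}|t|^j\le2\exp\big(-\beta M+K^2|t|^2/M^2\big).$$

*Proof.* Put $v=K|t|/M$. By (1), for a suitable $K$ the $j$-th term is at most $e^{-\beta M}(v/\sqrt{\min\{j,d\}})^j$ when $j\ge1$. For $j>d$, this is at most $e^{-\beta M}2^{-j}$, because $v\le\sqrt d/2$. For $j\le d$, it is at most $e^{-\beta M}2^{-j}e^{v^2}$, because $(2v/\sqrt j)^j\le e^{2v^2/e}$. The term $j=0$ satisfies the same bound. Summing over $j$ proves the lemma. ∎

Fix $\alpha=\sqrt\beta/(4K)$. We show that $b$ is realized by a distribution of slab widths.

**Lemma 2.3.** *Let $\nu$ be the measure on $(0,\infty]$ with density $wb''(w)$ on $(0,\tau)$, mass $-\tau b'(\tau)$ at $\tau$, and mass $b(\tau)$ at $\infty$. Then $\nu$ is nonnegative, its total mass is $b(0)$, and*
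$$\int(1-t/w)_+\,d\nu(w)=b(\min\{t,\tau\})\qquad\text{for all }t\ge0.$$

*Proof.* Lemma 2.2 gives $|b-b_0|\le2e^{-\beta M/2}$ on the disc $|t|\le2\tau$. By Cauchy's estimate,
$$\tau^i\,|(b-b_0)^{(i)}(t)|\le4e^{-\beta M/2}\le\tfrac18\qquad(i=0,1,2,\ \ 0\le t\le\tau).$$
We have $b_0(\tau)=\frac14$, $-\tau b_0'(\tau)=\frac12$ and $\tau^2b_0''=\frac12$. Hence all three parts of $\nu$ are positive. For $t\le\tau$, the claimed identity is Taylor's formula
$$b(t)=b(\tau)-b'(\tau)(\tau-t)+\int_t^\tau(w-t)b''(w)\,dw.$$
For $t>\tau$, only the mass at $\infty$ contributes. Setting $t=0$ gives the total mass. ∎

### 2.4 The Final Slab LSH Scheme

Setting $r=0$ in (3) shows that $\sum_n\pi_n+\delta b(0)=1$. We can therefore sample a hash function as follows.

1. With probability $\pi_n$, for each $n\le2M$, concatenate $n$ independent slab hashes with independent widths distributed as $MW$.
2. With the remaining probability $\delta b(0)$, use a single slab hash whose width is drawn from $\nu/b(0)$.

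The hash uses at most $2M$ projections. Its collision probability is a nonincreasing function $\kappa(r)$ of the distance.

**Lemma 2.4.** *If $r\le\tau/(2\sqrt d)$, then $\kappa(r)=e^{-r}$. If $0<r\le\alpha M$, then $|\kappa(r)-e^{-r}|\le\frac12\exp(-\tau^2/(16r^2))$.*

*Proof.* In both cases $r\le\alpha M\le M/(4K)$. By (1) and Lemma 2.2, the series for $b(r\xi)$ converges absolutely and uniformly in $\xi$. Taking expectations term by term and using (3), we get
$$e^{-r}=\sum_n\pi_n\phi(r/M)^n+\delta\,\mathbb E\,b(r\xi).$$
By Lemma 2.3, $\kappa(r)$ is the same expression with $b(\min\{r\xi,\tau\})$ in place of $b(r\xi)$. Hence
$$\kappa(r)-e^{-r}=\delta\,\mathbb E\big[(b(\tau)-b(r\xi))\mathbf 1\{r\xi>\tau\}\big].$$
This vanishes when $r\le\tau/(2\sqrt d)$, since $\xi\le2\sqrt d$.

For the second claim, $r\le\alpha M\le\tau$ and Lemma 2.2 give $|b(r\xi)|\le(1+\xi)^2+2e^{\xi^2/16}$. By (1), the error is at most
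$$C\delta\,\mathbb E\big[e^{\xi^2/16}\mathbf 1\{\xi>\tau/r\}\big]\le2C\delta\,e^{-\tau^2/(16r^2)}.$$
Finally, $2C\delta\le\frac12$ for large $M$. ∎

**Proof of the upper bound in Theorem 1.2.** For a radius $R>0$, take
$$M=\big\lceil C(1+\Lambda^{1/3}R^{2/3}+R)\big\rceil.\tag{4}$$
Since $\Lambda\le d$, a large enough $C$ gives $\tau\ge8R\sqrt\Lambda$ and $\alpha M\ge2R$. By Lemma 2.4, the error at distances up to $2R$ is at most $e^{-\Lambda}/2$, and it is zero if $\Lambda=d$. There are three cases.

- If $\Delta\le\Lambda$, take $R=\Delta$. Then $M=O(\Lambda^{1/3}\Delta^{2/3})$.
- If $\Delta>\Lambda=d$, take $R=\Delta$. The scheme is exact, and every hash function uses at most $d$ projections, with $A=I$.
- If $\Delta>\Lambda$ and $\Lambda<d$, take $R=\Lambda$, so that $M=O(\Lambda)$. For $r>2\Lambda$, monotonicity puts both $\kappa(r)$ and $e^{-r}$ in $[0,\varepsilon^2+\varepsilon/2]\subset[0,\varepsilon]$. ∎

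**Proof of Theorem 1.3(a).** Apply (4) with $\Lambda=d$ and $R=\sqrt d/\sigma$. The scheme is exact on the rescaled cube, and $M=O(m)$. Given its width, each slab is sampled and evaluated in time $O(d)$. Appendix B shows how to draw the number of slabs and the exceptional width exactly, within the stated time. ∎

A slab of width $w$ takes at most $2+4d/(\sigma w)$ values on the rescaled cube. In both branches $\mathbb E[1/w]=O(1)$, so Jensen's inequality gives the bit count stated after Theorem 1.3.

## 3 Lower Bounds

If $h$ uses at most $m\le d$ projections, we may change $\psi$ and assume that $A$ has exactly $m$ orthonormal rows.

### 3.1 A Fixed Number of Projections

We use the following case of the classical two-constants theorem (see [Ran95]).

**Lemma 3.1.** *Let $\Phi$ be analytic with $|\Phi|\le1$ on the half-plane $\operatorname{Re}\zeta>\zeta_0$. Suppose $|\Phi|\le e^{-\Lambda}$ on $[\zeta_1,\infty)$, where $\zeta_1>\zeta_0$. Then for $\zeta\in(\zeta_0,\zeta_1)$,*
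$$|\Phi(\zeta)|\le\exp\Big(-\frac{2\Lambda}\pi\cdot\frac{\zeta-\zeta_0}{\zeta_1-\zeta_0}\Big).$$

*Proof.* Apply Hadamard's three-lines theorem to $\Phi(\zeta_0+(\zeta_1-\zeta_0)\sin w)$ on the strip $0<\operatorname{Re}w\le\pi/2$, and use $\arcsin x\ge x$. ∎

**Proof of the lower bound in Theorem 1.2.** Suppose the scheme always uses at most $m\le d$ projections. A constant hash has error at least $1-e^{-1}$, so $m\ge1$.

Rescale so that the kernel is $e^{-N(x-y)}$, where $N(x)=d^{1/2-1/p}\|x\|_p$. Then
$$\|x\|_1/\sqrt d\le N(x)\le\|x\|_2.$$
The domain therefore contains the Euclidean ball of radius $R=\min\{\Delta,\Lambda/2\}$. Let $T=(\Lambda R^2/30)^{1/3}$, and note that $R/3\le T\le d$. We will show that $m=\Omega(T)$.

Let $g$ be a standard Gaussian vector independent of $h$, and put $G=g/\sqrt d$. The formula $h=\psi(A\,\cdot)$ defines $h$ on all of $\mathbb R^d$, so we may set
$$f(r)=\Pr[h(rG)=h(0)],\qquad f_0(r)=\mathbb E e^{-rN(G)}.$$

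*Step 1: $f_0$ decays exponentially.* For $0\le r\le d$,
$$e^{-r}\le f_0(r)\le\big(\mathbb Ee^{-r|g_1|/d}\big)^d\le e^{-r/4}.\tag{5}$$
The first inequality is Jensen's. The last uses $e^{-x}\le1-x+x^2/2$ and $\mathbb E|g_1|>3/4$.

*Step 2: $f$ decays at most polynomially.* Let $F(y)=\Pr[\psi(y)=\psi(0)]\in[0,1]$ and $\zeta=r^{-2}$. Conditioned on $(A,\psi)$, the vector $Ag$ is standard Gaussian in $\mathbb R^m$. Thus
$$f(r)=\Big(\frac{d\,\zeta}{2\pi}\Big)^{m/2}\int_{\mathbb R^m}F(y)\,e^{-d\,\zeta\|y\|_2^2/2}\,dy.\tag{6}$$
Since $F\ge0$, this implies $f(T/8)\le8^mf(T)$.

*Step 3: $f$ is close to $f_0$ at scale $T$.* For $r\le R/3$, the accuracy of the scheme gives
$$|f(r)-f_0(r)|\le\varepsilon+\Pr[\|G\|_2>3]\le\varepsilon+e^{-d}\le2e^{-\Lambda}.$$
Both functions extend analytically to $\operatorname{Re}\zeta>0$. There $|f_0|\le1$, and (6) gives $|f|\le(|\zeta|/\operatorname{Re}\zeta)^{m/2}$. Lemma 3.1 therefore applies to
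$$\Phi(\zeta)=\tfrac12(\zeta_0/\zeta)^{m/2}\,(f-f_0)(\zeta^{-1/2}),\qquad\zeta_0=\frac1{2T^2},\quad\zeta_1=\frac9{R^2}.$$
For every real $\zeta\ge2\zeta_0$ we obtain
$$|\Phi(\zeta)|\le\exp\Big(-\frac{2\Lambda\zeta_0}{\pi\zeta_1}\Big)\le\exp\Big(-\frac{\Lambda R^2}{30T^2}\Big)=e^{-T}.$$
At $r=T$ and $r=T/8$ we have $2\le\zeta/\zeta_0\le128$. At these two points, $|f-f_0|\le\eta:=2\cdot12^me^{-T}$.

Combining the three steps,
$$e^{-T/8}\le f_0(T/8)\le8^m\big(f_0(T)+\eta\big)+\eta\le5\cdot96^me^{-T/4}.$$
Since $m\ge1$, it follows that $m\ge T/(8\ln480)$. ∎

### 3.2 A Random Number of Projections

Let $g\in\mathbb R^d$ and $g_0\in\mathbb R$ be independent standard Gaussians. The Cauchy vector $\omega=g/(\sigma|g_0|)$ satisfies $\mathbb Ee^{i\omega^Tx}=e^{-\|x\|_2/\sigma}$. Hence, for any exact scheme and any finite signed measure $\chi$ on its domain,
$$\mathbb E_h\sum_{\text{bins }S\text{ of }h}\chi(S)^2=\iint\mathbf k\,d\chi\,d\chi=\mathbb E_\omega|\hat\chi(\omega)|^2.\tag{7}$$
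We choose $\chi$ so that the right side is tiny, while all low-dimensional marginals of $\chi$ are probability measures.

**Proof of Theorem 1.4.** Take $\sigma=1$ and $n=\lfloor L^{2/3}\rfloor\le d$. Let $\Omega_n(t)=\mathbb E\cos(tu_1)$, where $u$ is uniform on the unit sphere in $\mathbb R^n$.

The function $\omega\mapsto\Omega_n(\Delta\|\omega\|_2/2)$ extends to an entire function on $\mathbb C^d$ bounded by $\exp(\Delta\|\operatorname{Im}\omega\|_2/2)$. By the Paley–Wiener–Schwartz theorem, it is the Fourier transform of a distribution supported in the ball of radius $\Delta/2$. Convolve this distribution with a smooth probability density $\varphi$ supported in the ball of radius $1/40$. The result is a finite signed measure $\chi$ on the domain.

We have $\Omega_n(t)=\Gamma(n/2)(2/t)^{n/2-1}J_{n/2-1}(t)$, and the Bessel function is bounded by $1$. Thus $\Omega_n(t)^2\le4^{2-n}$ for $t\ge4n$. Since also $|\Omega_n|\le1$,
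$$\mathbb E|\hat\chi(\omega)|^2\le4^{2-n}+\Pr\big[\|g\|_2\le\sqrt d/2\big]+\Pr\big[|g_0|\ge L/(16n)\big]\le Ce^{-cn}.\tag{8}$$

Let $1\le m\le n-2$. The first $m$ coordinates of a uniform point on the sphere of radius $R$ in $\mathbb R^n$ have density
$$\rho_{n,R}(y)=\frac{\Gamma(n/2)}{\Gamma((n-m)/2)\,\pi^{m/2}R^m}\Big(1-\frac{\|y\|_2^2}{R^2}\Big)^{(n-m-2)/2},\qquad\|y\|_2<R.$$
Comparing the two factors separately gives $\rho_{n,\Delta/2}\ge(40L)^{-m}\rho_{d,1/40}$ pointwise.

Let $\chi_0$ be the uniform probability measure on the sphere of radius $1/40$ in $\mathbb R^d$, convolved with $\varphi$. For every $A$ with $m$ orthonormal rows, comparing Fourier transforms identifies the push-forward of $\chi$:
$$A_*\chi=\rho_{n,\Delta/2}*A_*\varphi\ \ge\ (40L)^{-m}A_*\chi_0.$$
Let $\mathcal E$ be the event that $h$ uses at most $m$ projections. On $\mathcal E$, every bin satisfies $\chi(S)\ge(40L)^{-m}\chi_0(S)$.

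The support of $\chi_0$ has diameter at most $0.1$. So $\sum_S\chi_0(S)^2$ is at most $1$ and has expectation at least $0.9$. By (7) and (8),
$$\Pr[\mathcal E]-0.1\le\mathbb E\Big[\mathbf 1_{\mathcal E}\sum_S\chi_0(S)^2\Big]\le C(40L)^{2m}e^{-cn}.$$
Take $m=\lfloor c'n/\ln L\rfloor$ for a small constant $c'$. For large $L$, this gives $\Pr[\mathcal E]\le1/2$. ∎

### 3.3 Restriction to the Hypercube

The cube contains no Euclidean ball of radius greater than $1$, so it needs a different signed measure. We use the multilinear form of a Chebyshev polynomial, a device familiar from polynomial approximation of Boolean functions [NS94].

**Proof of Theorem 1.3(b).** We may assume that $d$ is large. Let $D=\lfloor d/2\rfloor$ and $n=\lfloor c_1D\rfloor$, for a small constant $c_1$. Set
$$T=\min\{n/4,\ (n/\sigma)^{2/3}/6\},\qquad y_0=(T/n)^2\le1/16.$$
The function
$$P(y)=\cos\big(2n\arcsin\sqrt{y-y_0}\big)$$
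is a shifted Chebyshev polynomial of degree $n$. It satisfies $P(0)=\cosh(2n\operatorname{arcsinh}\sqrt{y_0})\ge e^T/2$.

Let $V$ be the symmetric multilinear polynomial in $D$ variables with $V(y,\dots,y)=P(y)$. Define $\chi$ by
$$\hat\chi(\omega)=V(y_1,\dots,y_D)\prod_{i>D}\cos\omega_i,\qquad y_i=\frac{1-\cos\omega_i}2.$$
This expression is multilinear in the $\cos\omega_i$. Hence $\chi$ is a signed measure on $\{-1,0,1\}^d$, and its total mass is $P(0)$. We claim that $\mathbb E|\hat\chi(\omega)|^2\le2$.

Condition on $\lambda=1/(\sigma|g_0|)$. The $\omega_i$ are then independent $N(0,\lambda^2)$ variables, and
$$\bar y:=\mathbb Ey_i=\frac{1-e^{-\lambda^2/2}}2,\qquad\operatorname{Var}y_i=\frac{(1-e^{-\lambda^2})^2}8\le2\bar y^2,\qquad\mathbb E\cos^2\omega_i\le1-\bar y.$$
Expanding $V$ in the centered variables $y_i-\bar y$, as in Hoeffding's decomposition, gives
$$\mathbb E[V^2\mid\lambda]\le\sum_{j=0}^n\binom Dj^{-1}\Big(\frac{P^{(j)}(\bar y)}{j!}\Big)^2(2\bar y^2)^j.\tag{9}$$

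Let $Y=1$ if $\bar y\ge2y_0$, and $Y=e^{2T}$ otherwise. We show that for all complex $y$,
$$|P(y)|\le Y\exp\big(Cn|y-\bar y|/\sqrt{\bar y}\big).\tag{10}$$
Write $\mathcal G=|\operatorname{Im}\arcsin\sqrt{y-y_0}|$. Then $|P(y)|\le e^{2n\mathcal G}$. Also $\mathcal G\le\sqrt{|y-y_0|}$, because $|\sin w|\ge|\operatorname{Im}w|$. There are three cases.

- If $\bar y<2y_0$, then $\mathcal G\le\sqrt{y_0+|y-\bar y|}\le\sqrt{y_0}+|y-\bar y|/\sqrt{\bar y}$.
- If $\bar y\ge2y_0$ and $|y-\bar y|\ge\bar y/4$, then $\mathcal G\le\sqrt{5|y-\bar y|}\le C|y-\bar y|/\sqrt{\bar y}$.
- If $\bar y\ge2y_0$ and $|y-\bar y|<\bar y/4$, we use that $\arcsin\sqrt{y-y_0}$ is real at $\bar y\le1/2$ and has derivative $O(1/\sqrt{\bar y})$ on this disc.

This proves (10). Cauchy's estimate on a circle of radius $j\sqrt{\bar y}/n$ now gives $|P^{(j)}(\bar y)|/j!\le Y\big(Cn/(j\sqrt{\bar y})\big)^j$ for $j\ge1$. Substituting into (9) and using $\binom Dj\ge(D/j)^j$,
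$$\mathbb E[V^2\mid\lambda]\le Y^2\sum_{j\ge0}\frac{(Cn^2\bar y/D)^j}{j!}\le Y^2e^{D\bar y},$$
provided $c_1$ is small enough. The squared product of cosines contributes an independent factor with mean at most $e^{-D\bar y}$. Thus $\mathbb E|\hat\chi|^2\le\mathbb EY^2$.

If $\bar y<2y_0$, then $\lambda\le4\sqrt{y_0}$. By the Gaussian tail bound and the choice of $T$, this has probability at most
$$\exp\Big(-\frac1{32\sigma^2y_0}\Big)=\exp\Big(-\frac{n^2}{32\sigma^2T^2}\Big)\le e^{-4T}.$$
Hence $\mathbb EY^2\le2$, which proves the claim.

By Cauchy–Schwarz, $\sum_S\chi(S)^2\ge P(0)^2/B$. Identity (7) then gives $\mathbb E[1/B]\le8e^{-2T}$, and Jensen's inequality gives $\mathbb E\ln B\ge2T-\ln8$. ∎

## 4 Concluding Remarks and Open Questions

For the Euclidean exponential kernel on a ball, Theorem 1.2 determines the worst-case number of projections up to constants. The constants in our construction are large, and we make no claim about practical performance.

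Our lower bounds count projections and hash values. They do not give superlinear bounds on running time, since structured matrices can compute many projections at once, as in fast random Fourier features [MSW26].

Two gaps remain. For $p=2$, we do not know whether the logarithm in Theorem 1.4 is necessary, or whether the cube requires $\Omega(d^{2/3})$ projections at $\sigma=1$ when they are not rounded. For $1<p<2$, we prove only a lower bound. Our construction relies on bounded directions $z$ for which the law of $z^Tx$ depends only on the norm of $x$, whereas $p$-stable directions are unbounded.

## Appendix A. The Number of Slabs: Proof of Lemma 2.1

We define weights by a truncated Fourier inversion and prove that they are positive by the saddle-point method. We then perturb the central weights to subtract $\delta Q$. Throughout, $M$ is large in terms of the absolute constants chosen.

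**A change of variable.** By (2), the map $\theta=\ln\phi(s)=-s-s^2/2+O(s^3)$ is invertible on a disc about $0$ whose radius does not depend on $d$. Write its inverse as $s=-H(\theta)$. Then $H$ is real on the real axis, and $H(\theta)=\theta+\theta^2/2+O(\theta^3)$ uniformly in $d$.

Fix an absolute $a\in(0,1/4]$ such that $H$ is analytic and $|H''-1|\le0.1$ on $|\theta|\le2a$. Let $\gamma=a/10$ and $N=\lfloor\gamma M\rfloor$. For $w=u+it$ in this disc, Taylor's formula gives $u\le H(u)\le u+u^2$ and
$$H(u+it)=H(u)+itH'(u)-\tfrac12t^2(1+\epsilon),\qquad|\epsilon|\le0.1.\tag{11}$$
Consequently,
$$\operatorname{Re}\big(MH(w)-nw\big)\le Mu^2-(n-M)u-0.45Mt^2.\tag{12}$$
For integers $n$ with $|n-M|\le N$, define
$$q_n=\frac1{2\pi i}\int_{-ia}^{ia}e^{MH(w)-nw}\,dw,$$
and let $q_n=0$ otherwise. These numbers are real by conjugate symmetry.

For $|u|\le2\gamma$, let $\Gamma_u$ be the polygonal path $-ia\to u-ia\to u+ia\to ia$. By (12), if $|n-M|\le N+1$, the integrand is $O(e^{-39\gamma^2M})$ on the horizontal parts of $\Gamma_u$.

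**Positivity.** Let $|n-M|\le N$, and choose the real $u$ with $H'(u)=n/M$. Then $|u|\le2|n-M|/M\le2\gamma$, and
$$I:=MH(u)-nu\ge(M-n)u\ge-2(n-M)^2/M\ge-2\gamma^2M.$$
Move the contour to $\Gamma_u$. By (11), its vertical part contributes
$$\frac{e^I}{2\pi}\int_{-a}^ae^{-Mt^2(1+\epsilon(t))/2}\,dt.$$
This integrand differs from $e^{-Mt^2/2}$ by at most $e^{-0.45Mt^2}-e^{-Mt^2/2}$. The integral therefore has real part at least $(0.94-o(1))\sqrt{2\pi/M}$. The horizontal parts are exponentially smaller than $e^I$, so
$$q_n\ge\frac1{4\sqrt M}\,e^{-2(n-M)^2/M}\qquad(|n-M|\le N).\tag{13}$$

**Approximation.** Let $|\theta|\le\gamma^2/40$, $n_1=M-N$ and $n_2=M+N+1$. Summing a geometric series gives
$$\sum_nq_ne^{n\theta}=\frac1{2\pi i}\int_{\Gamma_{\gamma/2}}e^{MH(w)}\,\frac{e^{n_1(\theta-w)}-e^{n_2(\theta-w)}}{1-e^{\theta-w}}\,dw.$$
Move the term containing $n_1$ to $\Gamma_{-\gamma/2}$. The pole at $w=\theta$ contributes $e^{MH(\theta)}$.

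We bound the two remaining integrals. Their denominators have modulus at least $c\gamma$, and $|e^{n_1\theta}|,|e^{n_2\theta}|\le e^{\gamma^2M/20}$. By (12), the factors $e^{MH(w)-n_1w}$ on $\Gamma_{-\gamma/2}$ and $e^{MH(w)-n_2w}$ on $\Gamma_{\gamma/2}$ are $O(e^{-\gamma^2M/4})$. Returning to the variable $s$, we obtain
$$\sum_nq_n\phi(s)^n=e^{-Ms}+O(e^{-\gamma^2M/5}).\tag{14}$$

**Subtracting $\delta Q$.** Choose $\beta\in(0,\gamma]$ so small that
$$\beta\ln(200/\beta)+2\beta\le\gamma^2/5.$$
The error in (14) is then $O(\delta e^{-2\beta M})$.

Put $y=\phi(s)-1$. On $|y|\le\beta$, the inverse $s(y)=-H(\ln(1+y))$ is analytic and has modulus at most $1$. Thus $\Psi(y)=Q(s(y))(1+y)^{-M}$ is bounded there by $Me^{2\beta M}$. Its $j$-th Taylor coefficient is real and has absolute value at most $Me^{2\beta M}\beta^{-j}$.

Let $\Psi_J$ be its Taylor polynomial of degree $J=\lfloor\beta M\rfloor\le N$. Define $q_n'$ by the polynomial identity
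$$x^M\Psi_J(x-1)=\sum_nq_n'x^n.$$
The $q_n'$ vanish outside $M\le n\le M+J$. The coefficient bound gives
$$|q_n'|\le2Me^{2\beta M}(2/\beta)^{\beta M}.$$
It also gives, whenever $|y|\le\beta e^{-4}$,
$$\Big|Q(s)-\sum_nq_n'\phi(s)^n\Big|\le|1+y|^M\cdot2Me^{2\beta M-4(J+1)}\le2Me^{-1.9\beta M}.\tag{15}$$

Set $\pi_n=q_n-\delta q_n'$. For $M\le n\le M+J$, inequality (13) yields
$$\delta|q_n'|\le2M(e^2/100)^{\beta M}\le\frac{e^{-2\beta M}}{4\sqrt M}\le q_n.$$
Hence all $\pi_n$ are nonnegative. Finally, choose $s_0$ so that the disc $|s|\le s_0$ lies in the region of invertibility and satisfies $|\theta|\le\gamma^2/40$ and $|y|\le\beta e^{-4}$. By (14) and (15), the total error on this disc is at most
$$O(\delta e^{-2\beta M})+2M\delta e^{-1.9\beta M}\le\delta e^{-\beta M}.\qquad∎$$

## Appendix B. Omitted Details from Section 2: Exact Sampling

**Computing the weights.** The radius $\varrho=\sqrt\pi\,\Gamma(\frac{d+1}2)/\Gamma(\frac d2)$ of the sphere of directions is computed in $O(d)$ operations. The moments follow from $\mu_0=\mu_1=1$ and $\mu_{j+2}=\varrho^2\frac{j+1}{d+j}\mu_j$. Power-series arithmetic then gives the first $j$ Taylor coefficients of $\phi$, $H$, $\Psi$ and $e^{MH(w)-nw}$ in $\mathrm{poly}(M,j)$ operations.

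The last function is bounded by $e^{O(M)}$ on $|w|\le2a$ and is integrated within $|w|\le a$. Thus $O(M+\ell)$ terms determine $q_n$ to within $2^{-\ell}$. Similarly, the series for $b$ is bounded on $|t|\le2\tau$ and is evaluated only on $[0,\tau]$, so its tails decay geometrically. It follows that each $\pi_n$, and each of $b,b',b''$ at a given point of $[0,\tau]$, can be computed to within $2^{-\ell}$ in $\mathrm{poly}(M,\ell)$ operations.

**Drawing the branch.** Precompute the cumulative sums of the $\pi_n$ to within $2^{-M}$, and compare a uniform random number with them. If the comparison is inconclusive, double the precision and repeat. Precision $2^{-\ell}$ is insufficient with probability $O(M2^{-\ell})$. The outcome therefore has exactly the required distribution, and the expected cost is $O(M)$.

**Drawing the widths.** The variable $W$ is half the sum of three independent standard exponentials. In the exceptional branch, choose among the three parts of $\nu$ by the comparison procedure above. The continuous part has density $wb''(w)\le1/\tau$ and mass at least $3/16$, so rejection sampling from the uniform distribution on $(0,\tau)$ takes $O(1)$ expected trials. Each acceptance test is again decided by increasing the precision as needed. This branch costs $\mathrm{poly}(M)$ in expectation and occurs with probability at most $2\delta=e^{-\Omega(M)}$, so it adds $O(1)$ to the expected sampling time.
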